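# Limits of Time Discretization in Robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to decide the robust safety of a continuous-time nonlinear system to a given accuracy. The answer depends on the shape of the uncertainty set. For an additive disturbance in an ellipsoid, Runge–Kutta methods approximate the reachable set to every order, and safety of a fixed polynomial system is decided in time polynomial in the number of digits. For a disturbance in a product of intervals, the same problem is PSPACE-complete, although the system is fixed and the horizon is bounded. This holds for generic quadratic vector fields of sufficiently large dimension, whenever the intervals are small. We also prove unconditional order barriers for all one-step methods given by a finite formula. For generic high-dimensional systems with multiplicative interval uncertainty, the highest attainable order is exactly two.

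## I. Introduction

Robust Model Predictive Control (MPC) selects control actions that keep a system safe under every admissible disturbance. The plant evolves in continuous time, while the optimization uses a discretized model whose number of steps determines its size. Lee, Turitsyn and Slotine [1] derived a convex sufficient condition for robust safety under the explicit and implicit Euler schemes. They treat ellipsoidal and interval uncertainty side by side, and they propose Runge–Kutta methods as the next step toward greater speed and accuracy. Without uncertainty, methods of every order are available. We ask whether this remains true with uncertainty.

The numerical analysis of reachable sets has largely stopped at order two. The Euler scheme has order one [2]. Veliov obtained order two under convexity or commutativity conditions and showed that conventional schemes cannot do better in general [3]–[5]. Krastanov and Veliov reached order two for two noncommuting vector fields [6], and validated schemes with third-order local error appear in [7]. Grüne and Kloeden [8] constructed schemes of every order for a given disturbance, using its iterated integrals. To use these schemes for robust safety, one needs a tractable description of all values that the integrals can take.

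Reachable sets of analytic systems can fail to be subanalytic [9], and this is generic for sub-Riemannian balls of high dimension [10]. These results do not bound the cost of approximation. Known hardness results for dynamical systems use nonanalytic vector fields [11], long time intervals [12], or discontinuous guards [13], [14]. By contrast, a fixed polynomial differential equation on a bounded interval is solved in time polynomial in the number of digits [15].

We show that interval uncertainty alone creates the hardness. The disturbance can move arbitrarily fast at small amplitude, and a linear objective can force the worst-case disturbance to run an exponentially long program. Our contributions are the following.

1. For additive ellipsoidal uncertainty, we prove that the $s$-stage Gauss method approximates the possibly nonconvex reachable set to order $2s$, and that safety is decidable in polynomial time.
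2. For interval uncertainty, we prove that safety is PSPACE-complete for each generic polynomial system of large dimension. We identify the exact collapse of complexity classes that algorithms of every order would require.
3. For these systems we prove, with no complexity assumption, that no finitely described one-step method has order five in the additive model or order three in the multiplicative model. The latter barrier is sharp.

Section II defines the problem, and Section III treats ellipsoids. Section IV constructs the computation performed by an interval disturbance. Section V derives the hardness results and order barriers, and Section VI concludes. Longer proofs are in the Appendix.

## II. Problem Statement and Preliminaries

### A. System Dynamics and Uncertainty Sets

Consider
$$\dot x=f(x,u)+\sum_{i=1}^r w_i\,g_i(x),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $w:[0,T]\to\mathcal W$ is measurable. In the *additive model*, used in the MPC problem of [1], $r=n$ and $g_i=e_i$. In the *multiplicative model*, the $g_i$ may depend on the state, as they do for uncertain parameters. The two uncertainty sets are
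$$\mathcal W^Q=\{w\mid w^T\Sigma^{-1}w\le\gamma^2\},\qquad \mathcal W^I=[-\gamma,\gamma]^r,$$
with $\Sigma\succ0$ and $\gamma>0$. We write $\mathcal R(t)$ for the reachable set at time $t$ and $d_H$ for the Hausdorff distance.

Except in Theorem 1, the control is a fixed constant, omitted from the notation, and the following assumption holds.

**Assumption 1.** The vector fields are polynomial, all data are rational, and the trajectories stay in a bounded set on $[0,T]$.

### B. Robust Safety Problem

The convex restriction in [1] replaces each obstacle by a half-space. The basic quantity is therefore
$$V(\lambda,t)=\max_{x\in\mathcal R(t)}\lambda^Tx .$$

**Definition 1.** The *safety problem* of a fixed system takes rational inputs $\lambda,\beta,t,\varepsilon$ with $\|\lambda\|_\infty\le1$, $0<t\le T$ and $0<\varepsilon\le1/2$. The answer must be "safe" if $V(\lambda,t)\le\beta-\varepsilon$ and "unsafe" if $V(\lambda,t)\ge\beta+\varepsilon$. Otherwise either answer is allowed.

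Let $L$ be the bit length of the input. An *algorithm has order $p$* if it runs in time $\varepsilon^{-1/p}\operatorname{poly}(L)$. This is the cost of simulating one trajectory with a method of order $p$. The system and its dimension are not part of the input.

### C. Order of a Time Discretization

**Definition 2.** A *one-step method* assigns a nonempty bounded set $\mathcal S_h\subset\mathbb R^n$ to each small $h>0$. It has *order $p$* if $d_H(\mathcal S_h,\mathcal R(h))=O(h^{p+1})$. It is *finitely described* if $\{(h,x)\mid x\in\mathcal S_h\}$ is definable in an o-minimal expansion of the real field.

This allows any finite formula built from real constants, arithmetic, inequalities, quantifiers, the exponential function, and analytic functions restricted to compact boxes. It includes all explicit and implicit Runge–Kutta methods, with any semialgebraic constraints on their stage disturbances and any semialgebraic inflation of the result.

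We use two standard facts [16]. Suprema and limits of definable functions are definable. The members of a definable family of sets have a uniformly bounded number of connected components.

## III. Ellipsoidal Uncertainty

Consider the additive model, with control $u_k$ on step $k$. Let $(a_{ij},b_i)$ be the coefficients of the $s$-stage Gauss method. We give each stage its own disturbance $w_{k,i}\in\mathcal W^Q$:
$$\begin{aligned}
X_{k,i}&=x_k+h\sum_j a_{ij}\big(f(X_{k,j},u_k)+w_{k,j}\big),\\
x_{k+1}&=x_k+h\sum_j b_j\big(f(X_{k,j},u_k)+w_{k,j}\big).
\end{aligned}\tag{2}$$
Let $\mathcal R_k^h$ be the set of possible values of $x_k$.

**Theorem 1.** Suppose that $f$ and each of its derivatives in $x$ are bounded, uniformly in $u$. For each $s$, all sufficiently small $h$, and $kh\le T$,
$$d_H\big(\mathcal R_k^h,\mathcal R(kh)\big)=O(h^{2s}),$$
uniformly over control sequences.

**Theorem 2.** Under Assumption 1, the safety problem of the additive model with $\mathcal W^Q$ is solvable in time $\operatorname{poly}(L)$.

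The proofs are in Appendices A and B. They combine the parametrization of reachable states by initial costates, used for convex hulls in [17], with the adjoint structure of Runge–Kutta methods [18], [19].

**Remark 1.** Equations (2) can replace the implicit Euler equations in the fixed-point formulation of [1]. A tube containing $\mathcal R_k^h$, enlarged by $O(h^{2s})$, contains the continuous-time states at the grid times.

## IV. Interval Uncertainty

From now on $\mathcal W=\mathcal W^I$. Fix an integer $d\le r$, the number of disturbance channels that the construction uses. Its value is chosen in Section V.

### A. Expansion of One Time Step

We expand one step in terms of a rescaled disturbance $\omega$ on $[0,1]$, with entries in $[-1,1]$. The terms are indexed by a finite set $\mathcal T$. Each index $\tau$ has a weight $|\tau|\le K$, a scalar process $I_\tau(t)$, and a vector $F(\tau)$.

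*1) Multiplicative model.* Set $K=3$, $g_0=f$ and $\omega_0=1$. Let $\mathcal T$ consist of the words $\tau=i_1\cdots i_k$ over $\{0,\dots,r\}$ with $1\le|\tau|=k\le3$. With vector fields acting as derivations, define
$$I_\tau(t)=\int_{0<t_1<\dots<t_k<t}\prod_{l=1}^k\omega_{i_l}(t_l)\,dt_1\cdots dt_k,\qquad F(\tau)=(g_{i_1}\cdots g_{i_k}\mathrm{id})(x_0).$$

*2) Additive model.* Set $K=5$, and let $f$ have degree at most $q$, where $q\ge2$. The indices are rooted trees. The leaves $\bullet_0,\dots,\bullet_d$ have weight one, and for $1\le i\le d$,
$$I_{\bullet_0}=t,\quad F(\bullet_0)=f(x_0),\qquad I_{\bullet_i}=\int_0^t\omega_i,\quad F(\bullet_i)=e_i.$$
An unordered list of $k$ trees, $1\le k\le q$, forms a tree $\tau=[\tau_1,\dots,\tau_k]$ of weight $1+\sum_l|\tau_l|$, with
$$I_\tau=\int_0^t\prod_l I_{\tau_l},\qquad F(\tau)=D^kf(x_0)[F(\tau_1),\dots,F(\tau_k)].$$
Let $\mathcal T$ consist of the trees of weight at most five.

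**Definition 3.** A multiplicative system is *nondegenerate* if the vectors $F(\tau)$, $\tau\in\mathcal T$, are linearly independent. An additive system is *nondegenerate* if these vectors are independent and remain so when any one $e_j$ with $j>d$ is appended.

**Lemma 1.** Fix $x_0$ and $n>|\mathcal T|$. Among systems of degree at most $q$, the degenerate ones lie in a proper algebraic subset of the coefficient space. Here $q\ge2$ in the additive model and $q\ge1$ in the multiplicative model.

For $c\in\mathbb R^{\mathcal T}$, define
$$\Phi(c)=\max_{\|\omega\|_\infty\le1}\ \sum_{\tau\in\mathcal T}c_\tau I_\tau(1).$$
This function does not depend on the vector fields. The next lemma recovers it from any nondegenerate system.

**Lemma 2.** Let the system be nondegenerate, with $\gamma$ sufficiently small in the additive model. There are rational vectors $\lambda^0$ and $\mu_\tau$ such that
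$$\lambda(c,h)=\lambda^0+\sum_\tau c_\tau h^{K-|\tau|}\mu_\tau$$
satisfies, uniformly for $\|c\|_\infty\le1$ as $h\to0$,
$$V(\lambda(c,h),h)=\lambda(c,h)^Tx_0+h^K\Phi(c)+O(h^{K+1}). \tag{3}$$

Both lemmas are proved in Appendix C. Passing from a nilpotent model to generic systems is also the approach of [10].

### B. Counter Machines in Continuous Time

A *counter machine* is a finite directed graph together with finitely many integer registers. The graph has no loops, and at most one edge joins any two vertices, counting both directions. Each edge adds $\pm1$ to one register, requires one register to be zero, or does nothing.

On input $\theta\in\mathbb N$, a run starts at a designated vertex, with $\theta$ in the first register and zero in the others. The input is *accepted* if some run reaches a second designated vertex $*$, which has no outgoing edge. We encode a nonempty binary word $z$ by the integer with binary digits $1z$.

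**Lemma 3.** For every nondeterministic Turing machine, some counter machine accepts the same words, and accepts each of them by a run with nonnegative registers. If the Turing machine uses linear space, this run can be chosen of length at most $\theta^\kappa$ for a constant $\kappa$.

This is a variant of the classical simulation [20], proved in Appendix D.

We now let the edges fire continuously. Let $\xi$ have one coordinate for each vertex and each register. Its initial value $\xi^0$ is one at the start vertex, $\theta$ in the first register, and zero elsewhere. For an edge $j$, let $\Delta_j$ equal $-1$ at its tail, $+1$ at its head, and its increment in the registers. Given firing rates $a_j(t)$, set
$$\xi(t)=\xi^0+\sum_j\Delta_j\int_0^t a_j. \tag{4}$$
Let $Z_j$ contain all vertices except the two ends of $j$, together with the register that $j$ tests, if any. Sums over $j,i$ below range over all edges $j$ and all $i\in Z_j$.

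An accepting run of length $M$ is represented by $M$ consecutive nonnegative pulses, each of duration $1/M$ and integral one. These rates satisfy $a_j\xi_i=0$ for $i\in Z_j$, and $\xi_*(1)=1$. The converse holds even if the conditions are slightly violated.

**Lemma 4.** For each counter machine there is $\Lambda_0$ with the following property. Suppose that $\Lambda\ge\Lambda_0$ and that measurable rates satisfy
$$-\Lambda^{-2}\le a_j\le2\Lambda,\qquad \int_0^1\sum_{j,i}|a_j\xi_i|\le\Lambda^{-4},\qquad \xi_*(1)\ge\tfrac13 .$$
Then $\theta$ is accepted.

The proof is in Appendix E. Errors add from step to step and are never amplified. This is why $O(N)$ digits suffice for $2^N$ steps.

### C. Machines as Worst-Case Objectives

*1) Multiplicative model.* Assign a channel to each edge, put $a_j=\Lambda(1+\omega_j)$, and define
$$J=\xi_*(1)-\Lambda^{11}\int_0^1\sum_{j,i}a_j\xi_i^2. \tag{5}$$

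*2) Additive model.* Here the disturbance cannot multiply the state. We instead use its lower bound to force both $a$ and $\xi$ to be nonnegative. Take three groups of channels $\omega^A,\omega^D,\omega^P$, and define
$$A(t)=\Lambda\int_0^t\!\!\int_0^{t'}\omega^A,\qquad D(t)=t\xi^0+\Lambda\int_0^t\!\!\int_0^{t'}\omega^D,\qquad P(t)=\Lambda\int_0^t(\mathbf 1+\omega^P).$$
The vector $A$ has one entry per edge, $D$ has the size of $\xi$, and $P$ has the size of $X=(A,D)$. Every entry of $P$ is nondecreasing. Put $a=\dot A$ and
$$J=\xi_*(1)-\Lambda^6\int_0^1\sum_{j,i}a_j\xi_i-\Lambda^{60}\int_0^1\Big(\|X-P\|_2^2+\|\dot D-\xi\|_2^2\Big). \tag{6}$$

**Lemma 5.** Enlarge $\Lambda_0$ if necessary, and let $\Lambda\ge\max\{\Lambda_0,\theta\}$. In either model:

(a) $J=\Lambda^{63}\sum_\tau c_\tau(\Lambda,\theta)I_\tau(1)$, where each $\Lambda^{63}c_\tau$ is a fixed polynomial with rational coefficients, and $\|c\|_\infty\le1$. This also holds for real $\theta\in[0,\Lambda]$.

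(b) If $\theta$ has an accepting run of length $M$ with nonnegative registers and $4M^2\le\Lambda$, then $\max_\omega J\ge1$.

(c) If $\theta\in\mathbb N$ is not accepted, then $\max_\omega J\le1/2$.

The proof is in Appendix F.

## V. Complexity and Order Barriers

Let $\mathcal U$ be the language of triples consisting of a nondeterministic Turing machine with binary tape, an input, and a space bound in unary, such that the machine accepts within that bound. It belongs to $\mathrm{NSPACE}(N)$, where $N$ denotes word length. Every language in PSPACE reduces to it in polynomial time. For a language in $\mathrm{NSPACE}(N)$, the reduction increases length by only a constant factor.

Fix a counter machine for $\mathcal U$, and let $d$ be the number of channels used in (6). This is an absolute constant. In Theorems 3 and 4 and Corollary 1, the system is any nondegenerate system with $\mathcal W=\mathcal W^I$, and $\gamma$ is sufficiently small in the additive model.

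### A. Complexity of Robust Safety

**Theorem 3.**

(a) The safety problem is PSPACE-complete. For every $\eta>0$, it is already hard on instances with $\varepsilon\ge t^{K+\eta}$.

(b) It has algorithms of every order if and only if
$$\mathrm{NSPACE}(N)\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{\eta N}). \tag{7}$$

*Proof.* For the upper bound, note that $V$ is bounded and Lipschitz, so the input can be reduced to $O(\log(1/\varepsilon))$ bits. The Euler scheme approximates reachable sets to first order [2]. A nondeterministic machine can therefore guess $O(1/\varepsilon)$ disturbance values, one at a time, and update the state with rounding error $O(\varepsilon^2)$ per step. It accepts if the final state satisfies $\lambda^Tx\ge\beta$. With suitable constants, this separates unsafe from safe instances in space $O(\log(1/\varepsilon))$. Savitch's theorem gives membership in PSPACE, and (7) gives algorithms of every order.

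For the lower bound, take a word of length $N$ with code $\theta$. Choose a sufficiently large power of two $\Lambda\ge4\theta^{2\kappa}$ with $\log\Lambda=O(N)$, and let $c=c(\Lambda,\theta)$. By Lemmas 3 and 5, $\Phi(c)\ge\Lambda^{-63}$ if the word is in $\mathcal U$, and $\Phi(c)\le\frac12\Lambda^{-63}$ otherwise. Fix an integer $k\ge1/\eta$ and set
$$t=\Lambda^{-64k},\qquad \lambda=\lambda(c,t),\qquad \beta=\lambda^Tx_0+\tfrac34t^K\Lambda^{-63},\qquad \varepsilon=t^K\Lambda^{-64}.$$
By (3), $V(\lambda,t)-\beta$ has magnitude at least $\frac18t^K\Lambda^{-63}$, and it is positive exactly for words in $\mathcal U$. Divide $\lambda$ and $\beta$ by a constant so that $\|\lambda\|_\infty\le1$. For large $\Lambda$, the gap still exceeds $\varepsilon$.

These numbers have $O(N)$ bits and are computable in polynomial time. Also, $\varepsilon=t^{K+1/k}\ge t^{K+\eta}$. This proves (a). Since $1/\varepsilon=2^{O(N)}$, algorithms of every order imply (7). ∎

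**Corollary 1.** Unless NP = PSPACE, there is no sound system of safety certificates, of length and verification time $\operatorname{poly}(L)$, that certifies every instance with $V\le\beta-\varepsilon$. Under the Exponential Time Hypothesis, no algorithm solves the safety problem in time $2^{o(L/\log L)}$.

*Proof.* Such certificates would put the complement of $\mathcal U$ in NP. For the second claim, a 3-CNF formula with $m$ clauses takes $O(m\log m)$ bits, and satisfiability is decidable in linear space. The algorithm would decide it in time $2^{o(m)}$, contrary to the hypothesis and the sparsification lemma [21]. ∎

**Remark 2.** A rational feasible point of an efficiently checkable convex restriction is such a certificate. The corollary therefore applies however its nominal trajectory, envelopes and time grid are chosen.

### B. Order of One-Step Methods

**Theorem 4.** A finitely described one-step method of order two exists. No finitely described method satisfies $d_H(\mathcal S_h,\mathcal R(h))=o(h^K)$. Thus the highest order is exactly two in the multiplicative model and at most four in the additive model.

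*Proof.* The method of order two is constructed in Appendix G. Suppose that a finitely described method has error $o(h^K)$. By (3),
$$\Phi(c)=\lim_{h\to0}h^{-K}\sup_{x\in\mathcal S_h}\lambda(c,h)^T(x-x_0)$$
on the unit cube, so $\Phi$ is definable there. The sets
$$\Theta_\Lambda=\{\theta\in[0,\Lambda]\mid \Lambda^{63}\Phi(c(\Lambda,\theta))\ge\tfrac34\},\qquad\Lambda\ge\Lambda_0,$$
form a definable family, so they have boundedly many components.

By Lemma 5, a given code belongs to $\Theta_\Lambda$ for all large $\Lambda$ if its word is in $\mathcal U$, and to no $\Theta_\Lambda$ otherwise. Both $\mathcal U$ and its complement are infinite. Hence the number of components is unbounded, which is a contradiction. ∎

### C. Examples with a Fixed Terminal Time

The reduction above queries a short time $t$. For particular systems, this is unnecessary.

**Theorem 5.** Let $\gamma=1$ and $t=T=1$.

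(a) There are a quadratic system $\dot x=f(x)+w$ and a bilinear system $\dot x=(A_0+\sum_iw_iA_i)x$ whose safety problems are PSPACE-complete and satisfy Theorem 3(b).

(b) There is a bilinear system for which the exact question "is $V(\lambda,1)\le0$?" is undecidable for rational $\lambda$.

The proof is in Appendix H.

## VI. Conclusion

The two uncertainty sets of [1] behave very differently in continuous time. With a full-dimensional additive ellipsoid, Runge–Kutta methods deliver every order. With intervals, the worst-case disturbance of a generic system can perform general space-bounded computation. This limits both the order of discretizations and the accuracy of short certificates. Enclosing an additive interval set in an ellipsoid makes the model more conservative, but it removes this obstruction.

The dimensions required by our lower bounds are large, and the results do not decide the complexity of small models such as the four-state vehicle in [1]. Orders three and four for additive interval uncertainty also remain open.

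## Appendix

### A. Proof of Theorem 1

After a linear change of coordinates, $\mathcal W^Q$ is the unit ball. For $\rho\in[0,1]$ and $\|p(0)\|=1$, consider
$$\dot x=f(x,u)+\rho\,\frac{p}{\|p\|},\qquad \dot p=-D_xf(x,u)^Tp. \tag{8}$$
We show that $\mathcal R(kh)$ consists of the $x$-endpoints of (8), and that $\mathcal R_k^h$ consists of the $x$-endpoints of the Gauss method applied to (8). In both cases these endpoints are clearly reachable.

Let $\mathcal L$ be the derivative of the endpoint with respect to the disturbance. In continuous time, $\lambda^T\mathcal L\,\delta w=\int p^T\delta w$, where $p$ solves the adjoint equation with terminal value $\lambda$.

In discrete time, apply the Gauss method to the adjoint equation, using the stages $X_{l,i}$. Denote the adjoint stages by $P_{l,i}$. The Gauss coefficients satisfy $b_i>0$ and $b_ia_{ij}+b_ja_{ji}=b_ib_j$ [22]. Expanding the product and using this identity gives
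$$p_{l+1}^T\delta x_{l+1}-p_l^T\delta x_l=h\sum_ib_iP_{l,i}^T\delta w_{l,i}.$$
For small $h$, the map $p_l\mapsto p_{l+1}$ is invertible and $P_{l,i}=p_l+O(h\|p_l\|)$. In both settings, therefore, a nonzero $\lambda$ gives adjoints that never vanish. In particular, $\mathcal L$ is onto.

Fix a reachable point, and choose a disturbance $w$ that reaches it with least supremum norm $\rho$. The minimum exists by compactness, using the weak* topology in continuous time. The case $\rho=0$ is immediate. Otherwise, let $B_\rho$ be the set of disturbances of norm at most $\rho$.

Suppose that $\mathcal Lw$ is interior to $\mathcal LB_\rho$. Then $\mathcal Lw=\mathcal L\tilde w$ for some $\tilde w$ of norm $\rho'<\rho$. The disturbance $w+\eta(\tilde w-w)$ has norm at most $\rho-\eta(\rho-\rho')$ and misses the point by $O(\eta^2)$. Since $\mathcal L$ is onto, a correction of size $O(\eta^2)$ restores the endpoint. For small $\eta>0$ this contradicts minimality.

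Hence some $\lambda\ne0$ supports the convex set $\mathcal LB_\rho$ at $\mathcal Lw$. This forces $w=\rho p/\|p\|$ in continuous time and $w_{l,i}=\rho P_{l,i}/\|P_{l,i}\|$ in discrete time. Rescaling the adjoint proves both descriptions.

Along (8), $\|p\|$ stays bounded and bounded away from zero. The vector field is therefore uniformly smooth near these trajectories on each step. The Gauss method has global error $O(h^{2s})$ [22], uniformly in $\rho$, $p(0)$ and the controls. ∎

### B. Proof of Theorem 2

A cutoff outside the bounded set of trajectories makes the preceding description of $\mathcal R(t)$ applicable. In the original coordinates, the disturbance in (8) is $\rho\gamma z\Sigma p$, where $z=(p^T\Sigma p)^{-1/2}$. Since $\dot z=-z^3p^T\Sigma\dot p$, the equations for $(x,p,z,\rho)$ are polynomial.

Normalize $p(0)$ to lie on the boundary of $[-1,1]^n$. The parameters $(t,\rho,p(0))$ then range over $2n$ compact boxes, and the endpoint is analytic near each box. Tensor Chebyshev interpolation of degree $O(L)$ approximates it to any prescribed accuracy $2^{-O(L)}$.

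The dimension is fixed, so there are $\operatorname{poly}(L)$ nodes. Each value is computable to the required precision in polynomial time, because it is a uniformly bounded solution of a fixed polynomial differential equation on a bounded interval [15].

It remains to decide whether a rational polynomial in a fixed number of variables exceeds $\beta$ on a box. This takes time polynomial in its degree and coefficient length [23]. ∎

### C. Proofs of Lemmas 1 and 2

*Lemma 1.* Each of the finitely many independence conditions fails on an algebraic set, defined by minors. It suffices to give one example satisfying each condition. Translating the fields lets us choose $x_0$ freely.

In the multiplicative model, index coordinates by words, including the empty word, and take
$$\dot x_\emptyset=0,\qquad \dot x_{\tau i}=w_ix_\tau\quad(w_0=1),\qquad x_0=e_\emptyset. \tag{9}$$
Then $F(\tau)=e_\tau$.

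In the additive model, we use Butcher's tree construction (see [22]). Given $j>d$, label coordinates other than $j$ by trees, with $\bullet_i$ labelling coordinate $i$ for $1\le i\le d$. Take $x_0=0$ and
$$f^\circ_{\bullet_0}=1,\qquad f^\circ_{[\tau_1,\dots,\tau_k]}=x_{\tau_1}\cdots x_{\tau_k}, \tag{10}$$
with all other components zero. By induction, $F(\tau)$ is a positive multiple of $e_\tau$. These vectors and $e_j$ are independent. ∎

*Lemma 2.* In the multiplicative model, put $w(t)=\gamma\omega(t/h)$. Iterating the integral equation gives the Chen–Fliess expansion
$$x(h)=x_0+\sum_{\tau\in\mathcal T}\nu_\tau h^{|\tau|}F(\tau)I_\tau(1)+O(h^{K+1}), \tag{11}$$
uniformly in $\omega$, with positive rational constants $\nu_\tau$. Take $\lambda^0=0$ and rational vectors $\mu_\tau$ dual to the $\nu_\tau F(\tau)$. This proves (3).

In the additive model, the remaining $n-d$ channels must be held fixed. By nondegeneracy, the orthogonal complement of the $F(\tau)$ lies in none of the hyperplanes $\{\lambda_j=0\}$, $j>d$. It therefore contains a rational vector $\lambda^*$ with $\lambda_j^*\ne0$ for every $j>d$. Its first $d$ entries vanish. Let $\sigma=\operatorname{sign}\lambda^*$.

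Define $F_\gamma$ in the same way as $F$, but with $F_\gamma(\bullet_0)=f(x_0)+\gamma\sigma$. For small $\gamma$, the vectors $F_\gamma(\tau)$ remain independent, and the projection $\lambda^0$ of $\lambda^*$ onto their orthogonal complement still has sign vector $\sigma$.

Suppose that $w_j=\gamma\sigma_j$ for $j>d$ and $w_i(t)=\gamma\omega_i(t/h)$ for $i\le d$. Inserting the Taylor expansion of $f$ into the integral equation and iterating gives (11), with $F_\gamma$ in place of $F$. Each $\nu_\tau$ is a positive combinatorial constant times a power of $\gamma$.

Choose $\mu_\tau$ dual to the $\nu_\tau F_\gamma(\tau)$. Multiply $\lambda^0$ by a large integer, so that $\sigma_j\lambda_j(c,h)\ge1$ for all $j>d$, $\|c\|_\infty\le1$ and $h\le1$. Along any admissible trajectory, the derivative of $\lambda^Tx(h)$ in the direction $\delta w$ is $\int_0^hp^T\delta w$, with $p=\lambda+O(h)$. For small $h$, we have $\sigma_jp_j>0$ for all $j>d$.

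Moving these channels along a straight line to $\gamma\sigma_j$ therefore cannot decrease the objective. The maximum is attained with them held there, and (11) gives (3). ∎

### D. Proof of Lemma 3

The classical simulation [20] stores the two halves of the tape as integers. It uses nonnegative counters with increments, zero tests, and decrements that are forbidden at zero. For linear space, the counters are at most $\theta^{O(1)}$. A shortest accepting run repeats no configuration, so it has length $\theta^{O(1)}$.

Our registers may become negative, so we insert a check after each original decrement. The check transfers any nonnegative number of units to an empty spare register and tests the original register for zero. It then transfers any nonnegative number of units back and tests the spare register for zero.

The check can be passed exactly when the original register is nonnegative. It then restores that value, keeps both registers nonnegative, and takes time linear in the value. Finally, subdividing edges gives the required graph structure. ∎

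### E. Proof of Lemma 4

All constants depend only on the machine. Set $a_j(t)$ to zero wherever it is negative, and wherever $|\xi_i(t)|>\Lambda^{-2}$ for some $i\in Z_j$. By the hypotheses, this changes $a$ by $O(\Lambda^{-2})$ in $L^1$. Recompute $\xi$ from (4). For some $\rho=O(\Lambda^{-2})$, the new rates satisfy $0\le a_j\le2\Lambda$, $\xi_*(1)\ge1/4$, and
$$a_j(t)>0\ \Longrightarrow\ |\xi_i(t)|\le\rho\quad\text{for all }i\in Z_j. \tag{12}$$

Call a time a *checkpoint at vertex $v$* if every other vertex coordinate has magnitude at most $\rho$. The vertex coordinates sum to one, so then $\xi_v=1+O(\rho)$. Time zero is a checkpoint at the start vertex. A *phase* runs from a checkpoint at $v$ until $\xi_v$ first equals $\rho$, or until time one if this never happens.

*At most one edge fires substantially in a phase.* By (12), only edges incident to $v$ fire. Their other ends $v_j$ are distinct. Let $\alpha_j(t)$ be the integral of $a_j$ from the start of the phase. Then $\xi_{v_j}$ changes by exactly $\pm\alpha_j$. Once $\alpha_j>2\rho$, we have $|\xi_{v_j}|>\rho$ for the rest of the phase, which blocks every other edge. So at most one $\alpha_j$ ever exceeds $2\rho$. Call that edge *dominant*.

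*A completed phase ends at a checkpoint.* If $\xi_v$ reaches $\rho$, there is a dominant edge $j$, it leaves $v$, and its total firing is $1+O(\rho)$. It fires at some time after $\alpha_j$ has exceeded $2\rho$. At that time, (12) bounds all vertex coordinates other than $v$ and $v_j$ by $\rho$. These coordinates do not change again in the phase. Hence the phase ends at a checkpoint at $v_j$.

*The dominant edges form a legal run.* Total firing is $O(\Lambda)$, so there are $O(\Lambda)$ completed phases. Each changes the registers by the increment of its dominant edge, up to $O(\rho)$. At every checkpoint, the registers are therefore within $O(\Lambda^{-1})$ of the integers obtained by following the dominant edges.

If a dominant edge tests a register, that register has magnitude at most $\rho$ at some time in the phase. It changes by only $O(\rho)$ during the phase, since the dominant edge does not modify it. The corresponding integer is thus zero for large $\Lambda$, and the test is passed.

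Finally, $\xi_*(1)\ge1/4$. Either the last phase starts at $*$, or it has a dominant edge entering $*$, which is legal by the same argument. In both cases $\theta$ is accepted. ∎

### F. Proof of Lemma 5

*(a)* Constants are multiples of $I_0(1)=1$ or $I_{\bullet_0}(1)=1$. In (5), $\xi$ is affine in the integrals of length one. The identity $I_iI_j=I_{ij}+I_{ji}$ expresses $J$ through words of length at most three.

In (6), all entries of $a,\xi,X,P,\dot D$ are affine in tree processes of weight at most two. The integral of a product of two such entries involves trees of weight at most five, with at most two children at each vertex.

In both cases the coefficients are polynomials in $(\Lambda,\theta)$ of size $O(\Lambda^{62})$ for $0\le\theta\le\Lambda$.

*(b)* Represent the run by triangular pulses of height $2M$ and slope $\pm4M^2$. Then $a\ge0$, $\xi\ge0$, $a_j\xi_i=0$ for $i\in Z_j$, and $\xi_*(1)=1$. In (5), take $\omega_j=a_j/\Lambda-1$. In (6), take
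$$\omega^A=\dot a/\Lambda,\qquad \omega^D=\dot\xi/\Lambda,\qquad \omega^P=(a,\xi)/\Lambda-\mathbf 1.$$
These disturbances are admissible because $4M^2\le\Lambda$ and $\theta+M\le2\Lambda$. They give $\dot D=\xi$ and $P=X$. In both models $J=1$.

*(c)* Suppose that $J>1/2$. We verify the hypotheses of Lemma 4. Always $|a_j|\le2\Lambda$ and $\xi=O(\Lambda)$.

In (5), $a\ge0$. Hence $\xi_*(1)>1/2$ and $\int\sum a_j\xi_i^2=O(\Lambda^{-10})$. The Cauchy–Schwarz inequality gives $\int\sum a_j|\xi_i|=O(\Lambda^{-9/2})$, which suffices.

In (6), write $J=\xi_*(1)-\Lambda^6\Pi-\Lambda^{60}E$. Since $\Pi=O(\Lambda^2)$, we have $E=O(\Lambda^{-52})$. Each entry of $X-P$ and $\dot D-\xi$ starts at zero and is $O(\Lambda)$-Lipschitz. If it reaches magnitude $\delta$, its squared integral is at least a constant times $\delta^3/\Lambda$. All these entries are therefore $O(\Lambda^{-17})$.

Each entry of $X$ is now within $O(\Lambda^{-17})$ of a nondecreasing function, and its second derivative is bounded by $\Lambda$. A forward or backward difference of length $\Lambda^{-9}$ gives $\dot X\ge-O(\Lambda^{-8})$ entrywise. Thus $a,\xi\ge-O(\Lambda^{-8})$, and $a_j\xi_i\ge-O(\Lambda^{-7})$.

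The inequality $J>1/2$ now yields
$$\xi_*(1)\ge\tfrac12-O(\Lambda^{-1}),\qquad \Pi\le O(\Lambda^{-5}).$$
Consequently $\int\sum|a_j\xi_i|=O(\Lambda^{-5})$. Lemma 4 applies for large $\Lambda$, so $\theta$ is accepted. ∎

### G. A Method of Order Two

The expansion in words applies to both models. Truncating it after length two leaves an error $O(h^3)$. It therefore suffices to show that the set of all vectors $(I_\tau(1))_{|\tau|\le2}$ is semialgebraic. We reduce one family of durations at a time, as Hoeffding did for independent random variables [24].

Let $\omega$ be a step function with values among the $m=2^r$ vertices of the cube. Let $S_\alpha$ be the time spent at vertex $\alpha$. Let $S_{\alpha\alpha'}$ be the measure of the pairs $t<t'$ with $\omega(t)=\alpha$ and $\omega(t')=\alpha'$. These numbers determine the required integrals.

Fix $\alpha$, the order of the pieces, and the durations of the pieces at other vertices. The $m$ numbers $S_\alpha$ and $S_{\alpha\alpha'}$, $\alpha'\ne\alpha$, are linear in the durations at $\alpha$. By Carathéodory's theorem for cones, they can be preserved using at most $m$ nonzero durations. All other numbers are preserved too, because
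$$S_{\alpha'\alpha}=S_\alpha S_{\alpha'}-S_{\alpha\alpha'},\qquad S_{\alpha\alpha}=S_\alpha^2/2,$$
and those not involving $\alpha$ are unchanged.

Repeating this for each vertex leaves at most $m^2$ pieces. The integrals attained with that many pieces form a compact semialgebraic set. Vertex-valued step functions are weak* dense among admissible disturbances, and the integrals are weak* continuous on that bounded set. So this is the whole set. ∎

### H. Proof of Theorem 5

*(a)* By the proof of Theorem 3, it suffices to realize $\Phi$ exactly at time one. The bilinear system (9) has $x_\tau=I_\tau$, so $V(c,1)=\Phi(c)$.

For the additive model, take (10) with $q=2$ and one extra coordinate, whose component is $-\sum_\tau f^\circ_\tau$. Let $\lambda^0=\sum_{j>d}e_j$ and $f=f^\circ-\lambda^0$. The system is triangular, so its trajectories are bounded on $[0,1]$. Since $(\lambda^0)^Tf^\circ=0$,
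$$(\lambda^0)^Tx(1)=-\sum_{j>d}\int_0^1(1-w_j)=:-\Gamma\le0.$$
When $\Gamma=0$, we have $x_\tau=I_\tau$. By Grönwall's inequality, setting all $w_j$ with $j>d$ to one changes $c^Tx(1)$ by at most $C\Gamma$, for a fixed integer $C$ and all $\|c\|_\infty\le1$. Hence $V(c+C\lambda^0,1)=\Phi(c)$.

*(b)* Use (5) for a counter machine that accepts an undecidable language. Add one channel $e$, and set $\delta=I_e(1)^2\in[0,1]$ and $\Lambda=(\Lambda_0+\theta)/\delta$, with $\Lambda_0$ an integer.

The functional (5) has degree at most 14 in $\Lambda$. Thus $\delta^{15}(J-3/4)$ extends to a polynomial in iterated integrals that vanishes at $\delta=0$. By Lemma 5, it is positive for some disturbance exactly when $\theta$ is accepted.

The product rule expresses this polynomial as a computable rational linear combination of iterated integrals of length at most 33. It is therefore $\lambda^Tx(1)$ for system (9), extended to words of that length. ∎
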